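\documentclass[12pt]{article}
\usepackage{latexsym, amsmath, amssymb, amsthm}
\renewcommand\le{\leqslant}
\renewcommand\ge{\geqslant}
\newcommand\eps{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\begin{document}
\title{A short proof of the $\eps$-equilibrium theorem\\
for nonantagonistic noisy duels of discrete type}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a nonzero-sum noisy duel of two players with finitely many
actions, nonnegative profits and losses, and success probabilities that
grow continuously from $0$ to $1$. We give a short self-contained proof
of Positselskaya's theorem on its $\eps$-equilibrium situations and
equilibrium value. The theorem is derived from a single lower bound for
the probability of winning, which also gives the maxmin value.
The lemma of Fox and Kimeldorf on the action moments is proved by
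a log-convexity argument.
\end{abstract}

\section{Introduction}

In a duel two players decide when to spend a limited resource. A later
action is more likely to succeed, but a player who waits may be
forestalled. The duel is {\it noisy\/} if every action is observed at
once by the opponent, and it is of {\it discrete type\/} if the resource
is spent unit by unit; see~\cite{kar} for the classical theory.
The zero-sum noisy duel with arbitrary numbers of units was solved by
Fox and Kimeldorf~\cite{fk} by means of a matrix $\{t_{mn}\}$ of moments
of first action. An analogue of this matrix for an infinitely divisible
resource appears in~\cite{pfb}. General existence theorems for
$\eps$-equilibria in games of timing are given in~\cite{lsv}.

Positselskaya~\cite[Theorem~1]{pos} treated the discrete duel in which
the winner's profit need not equal the loser's loss. She showed that
acting at a random moment just after $t_{mn}$ gives an
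$\eps$-equilibrium, and found the equilibrium value. Her proof takes
the existence and monotonicity of $\{t_{mn}\}$ from~\cite{fk}. It then
bounds a player's payoff from above and from below by induction, with
three cases for each bound. The maxmin value is obtained separately
from the solution of the zero-sum duel.

In this paper we prove these results without quoting any theorem on
duels. There are two simplifications. First, we estimate the probability
of winning instead of the payoff, and only from below. The probabilities
that the two players can guarantee add up to almost~$1$, so all the
upper and lower bounds on the payoffs follow at once. What remains is
one induction with two cases. Second, the monotonicity of $t_{mn}$
in $n$ expresses the log-convexity of a sequence of winning
probabilities. This property passes from $m-1$ to $m$ by one linear
combination of three relations.

The moments $t_{mn}$, their recurrence, the randomized strategies and
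the induction on the resources come from~\cite{fk,pos}. The expression
of the payoffs through winning probabilities is used
in~\cite[Section~5]{pos} to study Pareto optimality. The quadratic
expression in our proof of Lemma~\ref{l.1} is the classical device for
showing that a sum of log-convex functions is
log-convex~\cite[Chapter~1]{art}. We know the statement of that lemma
from~\cite{pos} and have not been able to compare our proof of it with
the original one in~\cite{fk}. The remark at the end relates our choice
of the randomization intervals to the one in~\cite{pos}.

\section{Preliminaries from game theory}

Let $K_1(x,y)$ and $K_2(x,y)$ be the expected payoffs of Players I
and~II when they use mixed strategies $x$ and $y$. A pair
$(x^\eps,y^\eps)$ is an {\it $\eps$-equilibrium situation\/} if for all
$x$ and $y$
$$
K_1(x,y^\eps)\le K_1(x^\eps,y^\eps)+\eps,\qquad
K_2(x^\eps,y)\le K_2(x^\eps,y^\eps)+\eps .
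$$
If the payoff vectors of a family of such situations converge as
$\eps\to0$, the limit is the {\it equilibrium value\/} of the family.

The {\it maxmin value\/} of the game is the vector $(w^1,w^2)$, where
$$
w^1=\sup_x\inf_y K_1(x,y),\qquad w^2=\sup_y\inf_x K_2(x,y).
$$
A strategy $x$ of Player I is {\it $\eps$-maxmin\/} if
$\inf_yK_1(x,y)>w^1-\eps$, and similarly for Player~II.

\section{Posing the problem}

Players I and II start with $m\ge1$ and $n\ge1$ units of resource.
An action of the $j$-th player at a moment $t\in[0,1]$ costs one unit
and succeeds with probability $P_j(t)$, whatever has happened before.
We assume that $P_j$ is continuous and nondecreasing, that $P_j(0)=0$
and $P_j(1)=1$, and that $0<P_j(t)<1$ for $0<t<1$. Write $q_j=1-P_j$.

The {\it state\/} of the game is the pair $(\mu,\nu)$ of remaining
resources. On entering a state with $\mu,\nu\ge1$, each player privately
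plans the moment of his next action; a moment already past means acting
at once. The earlier plan is carried out, or both if they coincide.
A success ends the game. Otherwise the game enters a new state and the
players plan again. If just one player has any resource left, he acts
at $t=1$ and succeeds. If neither has any, the game ends.

A pure strategy is a measurable rule that assigns the planned moment to
the observed history. This includes the strategies of~\cite{pos}, which
depend on the state only. A mixed strategy is a random choice of a pure
one, made independently of the opponent.

A player {\it wins\/} if he succeeds and his opponent does not. The
$j$-th player receives $A_j$ if he wins, $-B_j$ if his opponent wins,
and $0$ otherwise. Here
$$
A_j\ge0,\qquad B_j\ge0,\qquad A_j+B_j>0\qquad(j=1,2).
$$
Thus, if $Q_j=Q_j(x,y)$ is the probability that the $j$-th player wins,
then
\begin{equation}\label{pay}
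K_1=A_1Q_1-B_1Q_2,\qquad K_2=A_2Q_2-B_2Q_1,\qquad Q_1+Q_2\le1 .
\end{equation}
We denote this game, played in mixed strategies, by
$\overline\Gamma_{mn}(P,A,B)$.

\section{Situations of $\eps$-equilibrium}

Given numbers $t_{mn}\in(0,1)$ for $m,n\ge1$, put
$$
a_{mn}=\prod_{j=1}^n q_2(t_{mj}),\qquad
b_{mn}=\prod_{i=1}^m q_1(t_{in}).
$$
On the boundary put $t_{m0}=t_{0n}=1$ and $a_{m0}=b_{0n}=1$ for
$m,n\ge1$, and $a_{0n}=b_{m0}=0$ for $m,n\ge0$. The numbers $a_{mn}$
and $b_{mn}$ will be the limiting winning probabilities of the players.

\begin{lemma}[Fox, Kimeldorf~\cite{fk}]\label{l.1}
The numbers $t_{mn}\in(0,1)$ can be chosen so that
\begin{equation}\label{sum}
a_{mn}+b_{mn}=1\qquad\text{for all }(m,n)\ne(0,0).
\end{equation}
For every such choice and all $m,n\ge1$ we have
\begin{gather}
a_{mn}=q_2(t_{mn})\,a_{m,n-1}=P_1(t_{mn})+q_1(t_{mn})\,a_{m-1,n},
\label{rec}\\
t_{mn}<\min(t_{m-1,n},\,t_{m,n-1}).\label{mon}
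\end{gather}
\end{lemma}

\begin{proof}
On the boundary \eqref{sum} holds by definition. For $m,n\ge1$ we choose
$t_{mn}$ by induction on $m+n$. We need a point of $(0,1)$ at which the
continuous function
$$
f(t)=q_2(t)\,a_{m,n-1}+q_1(t)\,b_{m-1,n}
$$
equals $1$. Since $f(1)=0$, it is enough to check that $f(0)>1$.
If $m=1$ or $n=1$, one term of $f(0)$ is $1$ and the other is positive.
Otherwise
$$
f(0)=2-b_{m,n-1}-a_{m-1,n}>2-b_{m-1,n-1}-a_{m-1,n-1}=1 .
$$
This gives \eqref{sum}. The first equality in \eqref{rec} holds by
definition. The second is the equality $b_{mn}=q_1(t_{mn})b_{m-1,n}$
rewritten by means of \eqref{sum}.

Since the players can be interchanged, \eqref{mon} will follow if we
show that $t_{m,n+1}<t_{mn}$ for $m\ge1$, $n\ge0$. Suppose that this
fails, and take a failing pair with $m+n$ least. Then $n\ge1$ and
$t_{m,n\pm1}\ge t_{mn}$. Put $p=P_1(t_{mn})$ and $z=q_2(t_{mn})$; both
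lie in $(0,1)$. By \eqref{rec} and the monotonicity of $P_1$,
\begin{equation}\label{three}
a_{mk}\ge p+(1-p)\,a_{m-1,k}\qquad(k=n-1,\ n,\ n+1),
\end{equation}
with equality for $k=n$. (For $k=0$ the left-hand side is $1$.) Set
$$
D_i=z^2a_{i,n-1}-2z\,a_{in}+a_{i,n+1}.
$$
Adding the three relations \eqref{three} with weights $z^2$, $-2z$, $1$,
we obtain
\begin{equation}\label{D}
D_m\ge p(1-z)^2+(1-p)D_{m-1}.
\end{equation}
On the other hand $D_0=0$, and for $i\ge1$ the first equality
in \eqref{rec} gives
$$
D_i=a_{i,n-1}\bigl(z-q_2(t_{in})\bigr)^2
   +a_{in}\bigl(q_2(t_{i,n+1})-q_2(t_{in})\bigr).
$$
Hence $D_{m-1}\ge0$ by the minimality of $m+n$. For $i=m$ the square
vanishes and $t_{m,n+1}\ge t_{mn}$, so $D_m\le0$. This
contradicts \eqref{D}.
\end{proof}

Fix numbers as in Lemma~\ref{l.1}, the initial resources $m,n$, and
$\eps>0$. Put
$$
\lambda=\frac1{2\max(A_1+B_1,\,A_2+B_2)} .
$$
For $1\le\mu\le m$ and $1\le\nu\le n$, use \eqref{mon} to choose
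$s_{\mu\nu}$ with
\begin{equation}\label{win}
t_{\mu\nu}<s_{\mu\nu}<\min(t_{\mu-1,\nu},\,t_{\mu,\nu-1}).
\end{equation}
Let $h_k$ be the largest of the increments
$P_j(s_{\mu\nu})-P_j(t_{\mu\nu})$ with $j=1,2$ and $\mu+\nu=k$. Put
$H_1=0$ and $H_k=h_2+\dots+h_k$. By continuity we can take the
$s_{\mu\nu}$ so close to the $t_{\mu\nu}$ that
\begin{equation}\label{small}
H_{m+n}<\lambda\eps .
\end{equation}
Under the strategy $x^\eps$, Player I draws independent random moments
$\xi_{\mu\nu}$, uniform on $[t_{\mu\nu},s_{\mu\nu}]$, and in the state
$(\mu,\nu)$ he plans to act at $\xi_{\mu\nu}$. The strategy $y^\eps$ of
Player II is the same rule with his own random moments.

\begin{theorem}[Positselskaya~\cite{pos}]\label{t.1}
For any intervals satisfying \eqref{win} and \eqref{small}, the pair
$(x^\eps,y^\eps)$ is an $\eps$-equilibrium situation of
$\overline\Gamma_{mn}(P,A,B)$. The equilibrium value of these situations
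is $(v^1_{mn},v^2_{mn})$, where
\begin{align*}
v^1_{mn}&=A_1-(A_1+B_1)\,b_{mn}=(A_1+B_1)\,a_{mn}-B_1,\\
v^2_{mn}&=A_2-(A_2+B_2)\,a_{mn}=(A_2+B_2)\,b_{mn}-B_2 .
\end{align*}
\end{theorem}

The two expressions in each line agree by \eqref{sum}. The proof rests
on the following bound, in which the profits and losses play no part.

\begin{lemma}\label{l.2}
For all strategies $x$ and $y$,
$$
Q_1(x^\eps,y)\ge a_{mn}-H_{m+n},\qquad
Q_2(x,y^\eps)\ge b_{mn}-H_{m+n}.
$$
\end{lemma}

\begin{proof}
By symmetry it suffices to prove the first inequality, and by averaging
we may take $y$ pure. We prove the following by induction on
$k=\mu+\nu\ge1$.
{\it If the state $(\mu,\nu)$ is entered no later than $t_{\mu\nu}$,
then, given all earlier plans and actions, Player I wins with
probability at least $a_{\mu\nu}-H_k$.} The lemma is the case of the
initial state.

If $\mu=0$ then $a_{\mu\nu}=0$, and if $\nu=0$ then Player I wins
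surely. Let $\mu,\nu\ge1$, and write $t=t_{\mu\nu}$ and
$\xi=\xi_{\mu\nu}$. The moment $u$ planned by Player II is determined by
the past, while $\xi$ is independent of the past. So $\xi\ne u$ almost
surely. Condition on $\xi$. The next action occurs no later than
$s_{\mu\nu}$, so by \eqref{win} the inductive hypothesis applies if that
action fails.

If $\xi<u$, Player I acts. Since $\xi\ge t$, by \eqref{rec} he wins with
probability at least
\begin{align*}
P_1(\xi)+q_1(\xi)(a_{\mu-1,\nu}-H_{k-1})
&\ge P_1(t)+q_1(t)\,a_{\mu-1,\nu}-H_{k-1}\\
&\ge a_{\mu\nu}-H_k .
\end{align*}
If $u<\xi$, Player II acts. Since $u<s_{\mu\nu}$, we have
$q_2(u)\ge q_2(t)-h_k$, and by \eqref{rec} Player I wins with
probability at least
$$
q_2(u)(a_{\mu,\nu-1}-H_{k-1})
\ge q_2(t)\,a_{\mu,\nu-1}-h_k-H_{k-1}=a_{\mu\nu}-H_k .
$$
Averaging over $\xi$ completes the induction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t.1}]
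Since $A_1,B_1\ge0$, the relations \eqref{pay} give, in every situation,
$$
(A_1+B_1)\,Q_1-B_1\le K_1\le A_1-(A_1+B_1)\,Q_2 .
$$
By \eqref{small} we have $(A_1+B_1)H_{m+n}<\eps/2$. So Lemma~\ref{l.2}
yields, for all $x$ and~$y$,
\begin{equation}\label{sand}
K_1(x^\eps,y)>v^1_{mn}-\eps/2,\qquad
K_1(x,y^\eps)<v^1_{mn}+\eps/2 .
\end{equation}
Therefore $K_1(x,y^\eps)<K_1(x^\eps,y^\eps)+\eps$ for all $x$, and
$|K_1(x^\eps,y^\eps)-v^1_{mn}|<\eps/2$. Interchanging the players gives
the same conclusions for $K_2$.
\end{proof}

\begin{theorem}[Positselskaya~\cite{pos}]\label{t.2}
The game $\overline\Gamma_{mn}(P,A,B)$ has maxmin value
$(v^1_{mn},v^2_{mn})$, and the strategies $x^\eps$ and $y^\eps$ of
Theorem~\ref{t.1} are $\eps$-maxmin.
\end{theorem}

\begin{proof}
By \eqref{sand}, for every $\eps>0$,
$$
v^1_{mn}-\eps/2\le\inf_yK_1(x^\eps,y)\le w^1
\le\sup_xK_1(x,y^\eps)\le v^1_{mn}+\eps/2 .
$$
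Hence $w^1=v^1_{mn}$ and $x^\eps$ is $\eps$-maxmin. The same argument
applies to Player~II.
\end{proof}

\begin{remark}
In~\cite{pos} a number $\delta$ is chosen so that
$t_{mn}<\delta<\min(t_{m-1,n},t_{m,n-1})$ and
$P_j(\delta)<P_j(t_{mn})+\lambda\eps$. It is thus the right endpoint
$s_{mn}$, although it is afterwards printed as the length of the
intervals. The proof there builds the strategies recursively, replacing
$\eps$ by $\eps/2$ after each action. In our notation this means
$h_k<2^{k-m-n}\lambda\eps$, whence $H_{m+n}<2\lambda\eps$.
So Theorem~\ref{t.1} applies to those very strategies with $2\eps$ in
place of $\eps$. The argument of~\cite{pos} also gives $2\eps$, because
its inequalities (29) and (32) contribute $\eps$ each. The two results
therefore differ only in the labelling of the parameter.
\end{remark}

\end{document}
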